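# On the price of maximality for multi-row Gomory cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zambelli proved that every minimal valid inequality for the continuous relaxation of $q$ rows of a rational simplex tableau comes from a maximal lattice-free set with the fractional vertex in its interior. The same inequality also comes from a lattice-free set with a compact linear formulation. We show that, in the worst case, one cannot have both properties at once. For some constant $\kappa>0$, infinitely many $q$, and at most $4q$ nonbasic variables, the maximal lattice-free sets with a linear extended formulation of size at most $2^{\kappa q/\log q}$ give no finite derivation of certain facets. Moreover, one round of all their cuts can be arbitrarily weak. The same holds for semidefinite formulations of size at most $2^{q^\kappa}$. We also exhibit facets whose only minimal function is NP-hard to evaluate. Unless NP = RP, evaluation remains intractable if minimality is replaced by the requirement of being a maximum of at most $2^q$ linear functions.

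&nbsp;

A cut from several rows of a simplex tableau is usually obtained by fixing a function and applying it to each nonbasic column. Since the work of Andersen et al. [2] and Borozan and Cornuéjols [10], the theory has concentrated on undominated functions, or equivalently on maximal lattice-free sets. This restriction loses nothing in strength. Our subject is what it loses in computation.

The model is

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^q,\qquad s\in\mathbb R^k_+,\tag{1}$$

with rational data and $f\notin\mathbb Z^q$. We assume that it is feasible, and write $R_f(r^1,\dots,r^k)$ for the convex hull of the feasible vectors $s$. A valid inequality $\alpha\cdot s\ge1$ is *minimal* if none of its coefficients can be decreased. A function $\psi:\mathbb Q^q\to\mathbb R\cup\{+\infty\}$ is *valid* if $\sum_j\psi(r^j)s_j\ge1$ holds on (1) for every choice of columns. It is *minimal* if no other valid function lies below it, and *degenerate* if it takes the value $+\infty$. It *generates* $\alpha\cdot s\geq 1$ if $\psi(r^j)=\alpha_j$ for all $j$. A *lattice-free set* is a full-dimensional closed convex set with no integral point in its interior.

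We use the following results from [10] and [5]. Minimal valid functions are nonnegative and sublinear. If such a function $\psi$ is finite, it extends continuously to $\mathbb R^q$, and $B_\psi=\{x:\psi(x-f)\le1\}$ is a maximal lattice-free set with $f$ in its interior. Furthermore, there is a set $A$ of at most $2^q$ vectors such that

$$\psi(r)=\max_{a\in A}a\cdot r,\quad\text{and for each }a\in A\text{ some }z\in\mathbb Z^q-f\text{ has }a\cdot z=\psi(z)=1.\tag{2}$$

Zambelli's theorem [20] states that every minimal valid inequality for $R_f(r^1,\dots,r^k)$ is generated by a finite minimal valid function.

His proof constructs a finite sublinear valid function $\psi$, and passes to a minimal one by domination. The first step is computationally harmless. If $K\ge\psi(\pm\mathbf e_i)$ for all unit vectors $\mathbf e_i$, then

$$\phi(r)=\min\Big\{\alpha\cdot s+K\big\|r-\textstyle\sum_j r^js_j\big\|_1\ :\ s\ge0\Big\}\tag{3}$$

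satisfies $\phi\ge\psi$ and $\phi(r^j)\le\alpha_j$. So $\phi$ is valid and generates the inequality. This is an exact penalty function in the sense of Blair and Jeroslow [8], and the polyhedron constructed in [20] gives a $K$ of polynomial size. Thus $\phi$ can be evaluated in polynomial time, and $B_\phi$ has a linear extended formulation with $k+2q+1$ inequalities.

We prove that the second step can cost exponentially much, whichever minimal function one chooses. Theorem 1 gives facets that force a single, intractable maximal lattice-free set, even if any finite number of cuts may be used in succession. Theorem 2 gives facets for which every minimal function that approximates them within a prescribed, arbitrarily large factor is intractable. Theorem 3 shows that, unless NP = RP, the bound of $2^q$ linear pieces already rules out efficient evaluation. All three are worst-case results in which $q$ grows and $k\le 4q$.

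The closest earlier result is due to Averkov, Basu and Paat [3]. Motivated in part by the cost of evaluating gauges, they showed that lattice-free sets with at most $i$ facets approximate (1) within a factor depending only on $q$ exactly when $i>2^{q-1}$. A large number of facets does not imply a large cost, however: the cross-polytope has $2^q$ facets, and its gauge is the $\ell_1$ norm. Basu and Sankaranarayanan [7] asked whether cut-generating functions can be both strong and efficient, and proposed a family of generalized cross-polyhedra. For minimal functions and worst-case strength, our results give a negative answer. For fixed $q$, polynomial algorithms are known [6].

Let $\operatorname{xc}(C)$ be the least number of inequalities in a linear extended formulation of a convex set $C$, and $\operatorname{xc}_{\rm psd}(C)$ the least matrix size in a semidefinite one. Graphs $G=(V,E)$ have no loops and at least one edge, and may have parallel edges. We write $\operatorname{STAB}(G)$ for the stable set polytope, and $\operatorname{st}(c)$ for the maximum weight of a stable set under weights $c\in\mathbb R^V$. Throughout,

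$$N=|V|+2|E|,\qquad X=[-1,1]^V\times[0,|V|+1].$$

The first lemma is a standard factorization argument.

**Lemma 1** *For every graph $G$ there is $M_0\geq 1$ with the following property. Let $C$ be a convex set, $\Phi$ an affine map and $M\ge M_0$. Suppose that for all $(c,\beta)\in X$,*

$$\beta\ge\operatorname{st}(c)+1/M\ \Longrightarrow\ \Phi(c,\beta)\in C\ \Longrightarrow\ \beta\ge\operatorname{st}(c)-1/M.$$

*Then $\operatorname{xc}(C)\ge\operatorname{xc}(\operatorname{STAB}(G))-2|V|-3$, and likewise for $\operatorname{xc}_{\rm psd}$.*

*Proof.* A formulation of $C$ of size $m$ gives one of $C'=X\cap\Phi^{-1}(C)$ of size $m+2|V|+2$. Let $c^i\cdot\chi\le\beta_i$ be the facets of $\operatorname{STAB}(G)$, scaled so that $\|c^i\|_\infty=1$. The points $(c^i,\beta_i+1/M)$ lie in $C'$. For each incidence vector $\chi$ of a stable set, the affine function $\beta+1/M-c\cdot\chi$ is nonnegative on $C'$.

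The values of these functions at these points form the slack matrix of $\operatorname{STAB}(G)$, with $2/M$ added to every entry. By the factorization theorems [19, 13], this matrix has nonnegative (respectively, positive semidefinite) rank at most $m+2|V|+3$. Both ranks are lower semicontinuous [9, 13]. Hence, for large $M$, they are at least the ranks of the slack matrix itself, which are $\operatorname{xc}(\operatorname{STAB}(G))$ and $\operatorname{xc}_{\rm psd}(\operatorname{STAB}(G))$. $\square$

Our constructions use a hard function $h$ and an easy function $h_0\ge h$ that agree near every $\pm1$ vector. The polar of the polytope defining $h_0$ is a deformed product in the style of Amenta and Ziegler [1].

Fix a graph $G$ and a rational $0<\mu\le1/2$. Write vectors of $\mathbb R^N$ as $p=(y,u,v)\in\mathbb R^V\times\mathbb R^E\times\mathbb R^E$. Orient the edges, and for $e=ij$ put $d^e=\frac\mu2(\mathbf e_i-\mathbf e_j)\in\mathbb R^V$. For $\zeta=(\tau,\sigma,\rho)\in\{\pm1\}^N$ let $t_e=d^e\cdot\tau\in\{0,\pm\mu\}$ and

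$$b^\zeta=\big(\tau,\ (\sigma_e+\rho_et_e)_{e\in E},\ (\rho_e-\sigma_et_e)_{e\in E}\big).$$

Then $b^\zeta\cdot\zeta=N$. Define

$$h(p)=\max_\zeta\, b^\zeta\cdot p=\max_{\tau\in\{\pm1\}^V}\Big\{\tau\cdot y+\sum_{e\in E}\big(|u_e-t_ev_e|+|v_e+t_eu_e|\big)\Big\}.\tag{4}$$

Let $(y;u,v)_e$ denote the vector with node part $y$, coordinates $u,v$ on the edge $e$, and zeros on the other edges. Let $\Gamma$ consist of the vectors $(\pm\mathbf e_i,0,0)$ for $i\in V$ and, for each $e\in E$ and $\sigma,\rho\in\{\pm1\}$, the two vectors

$$g^+_{e\sigma\rho}=\frac{\big(-(1-\mu)\sigma\rho\, d^e;\ \sigma,\ \mu\rho\big)_e}{1+\mu},\qquad g^-_{e\sigma\rho}=\frac{\big((1-\mu)\sigma\rho\, d^e;\ \mu\sigma,\ \rho\big)_e}{1+\mu}.$$

Thus $|\Gamma|\le4N$. Define $h_0(p)=\min\{\sum_{g\in\Gamma}s_g:\sum_{g\in\Gamma} s_g\,g=p,\ s\ge0\}$.

**Lemma 2** *The following hold.*

*(a) $(1-\mu)\|p\|_1\le h(p)\le h_0(p)\le(1+\mu)\|p\|_1$ for all $p$.*

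*(b) $h(p)\ge N$ if all entries of $p$ are odd integers.*

*(c) $h_0(p)=b^\zeta\cdot p$ if $\zeta\in\{\pm1\}^N$ and $\|p-\zeta\|_1\le1/2$.*

*(d) For $(c,\beta)\in X$ put*

$$\lambda=(1+\mu)|E|-\tfrac\mu2\,\mathbf 1\cdot c+\mu\beta,\qquad p=\big(\tfrac\mu2(c-\deg),\ \mathbf 1,\ 0\big),$$

*where $\deg$ is the degree vector. Then $|\lambda|\le N$, $\|p\|_1\le N$, and $h(p)-\lambda=\mu(\operatorname{st}(c)-\beta)$.*

*Proof.* Let $\zeta$ be a sign vector of $p$. Each entry of $b^\zeta$ has the sign of the corresponding entry of $\zeta$, and absolute value at least $1-\mu$. This gives the first inequality of (a). If the entries of $p$ are odd, it also gives $b^\zeta\cdot p\ge b^\zeta\cdot\zeta=N$, which is (b).

Since $|t_e|\le\mu$, for every $\tau$ the expression in braces in (4), evaluated at $(1+\mu)g^+_{e\sigma\rho}$, equals

$$-(1-\mu)\sigma\rho t_e+(1-\mu\sigma\rho t_e)+(\mu+\sigma\rho t_e)=1+\mu .$$

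For $g^-_{e\sigma\rho}$ the computation is the same with $t_e$ replaced by $-t_e$. So $h=1$ on $\Gamma$, and $h\le h_0$ by sublinearity. The computation also shows that $b^\zeta\cdot g^\pm_{e\sigma_e\rho_e}=1$ for $\zeta=(\tau,\sigma,\rho)$. The average of $g^+_{e\sigma\rho}$ over $\rho$ is $(0;\sigma,0)_e/(1+\mu)$, and the average of $g^-_{e\sigma\rho}$ over $\sigma$ is $(0;0,\rho)_e/(1+\mu)$. This completes (a).

For (c), put $U_e=\sigma_eu_e$, $W_e=\rho_ev_e$ and

$$s_e^\pm=\frac{U_e+W_e}2\pm\frac{1+\mu}{1-\mu}\cdot\frac{U_e-W_e}2 .$$

These numbers are nonnegative, because $U_e+W_e\ge3/2$ and $|U_e-W_e|\le1/2$. We have

$$p-\sum_e\big(s_e^+g^+_{e\sigma_e\rho_e}+s_e^-g^-_{e\sigma_e\rho_e}\big)=(y',0,0),\qquad y'=y+\sum_e(U_e-W_e)\sigma_e\rho_ed^e .$$

As $\|y'-\tau\|_1\le\|p-\zeta\|_1\le1/2$, the vector $y'$ has the signs of $\tau$. So $p$ is a nonnegative combination of vectors $g\in\Gamma$ with $b^\zeta\cdot g=1$. Hence $h_0(p)\le b^\zeta\cdot p\le h(p)\le h_0(p)$.

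In (d) the two bounds follow from $\mu\le1/2$. Substituting $\tau=2\chi-\mathbf 1$ in (4) gives

$$h(p)=(1+\mu)|E|-\tfrac\mu2\,\mathbf 1\cdot c+\mu\max_{\chi\in\{0,1\}^V}\Big\{c\cdot\chi-2\sum_{ij\in E}\chi_i\chi_j\Big\}.$$

The maximum is $\operatorname{st}(c)$, since $c\le\mathbf 1$. $\square$

Let $P_0$ be the linear relaxation of (1). Given lattice-free sets $L_1,\dots,L_m$ in $\mathbb R^q$, let $P_i$ be the closed convex hull of $\{(x,s)\in P_{i-1}:x\notin\operatorname{int}L_i\}$. We call $L_1,\dots,L_m$ a *derivation* of any inequality valid for $P_m$.

**Theorem 1** *Given a graph $G$, one can compute in polynomial time an affine map $\Phi$ and an instance of (1) with $q=N+23$, $k\le4q$ and half-integral data of absolute value $O(q)$, such that $\sum_js_j\ge1$ defines a facet of $R_f(r^1,\dots,r^k)$ and the following hold.*

*(i) Exactly one minimal valid function $\psi$ generates this facet.*

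*(ii) For $(c,\beta)\in X$, we have $\psi(\Phi(c,\beta))\le1$ if and only if $\beta\ge\operatorname{st}(c)$.*

*(iii) Every derivation of this facet from maximal lattice-free sets uses $B_\psi$.*

*Proof.* Take $\mu=1/2$, so that $12g$ is integral for all $g\in\Gamma$. The 23 extra rows clear denominators by means of iterated pyramids; compare the constructions of Nill and Ziegler [18]. For $x=(w,\xi)\in\mathbb R^{23}\times\mathbb R^N$ put

$$\lambda=N(24-\mathbf 1\cdot w),\qquad p=2\xi-(\lambda/N)\mathbf 1,$$

and let

$$Q=\{x:w\ge0,\ h_0(p)\le\lambda\}\ \subseteq\ B=\{x:w\ge0,\ h(p)\le\lambda\}.$$

An integral point in the interior of $B$ would have $w\ge\mathbf 1$ and $\lambda>h(p)\ge0$. Then $w=\mathbf 1$, $\lambda=N$, and $p$ has odd entries, contrary to Lemma 2(b). So $B$ and $Q$ are lattice-free.

The polytope $Q$ is the convex hull of the integral points $(24\mathbf e_i,0)$ for $i\le23$, and $(0,12\cdot\mathbf 1+12Ng)$ for $g\in\Gamma$. Call these points $x^1,\dots,x^k$. Let $f=(\mathbf 1,\frac12\mathbf 1)$, which is interior to $Q$, and let $r^j=x^j-f$. If $s\geq 0$ and $\sum_js_j<1$, then $f+\sum_j r^js_j\in\operatorname{int}Q$. So $\sum_js_j\ge1$ is valid. It defines a facet because every unit vector $s$ is feasible.

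Let $L\supseteq Q$ be lattice-free. Suppose that, near an integral point $\bar x$, the set $Q$ coincides with a halfspace having $\bar x$ on its boundary. A hyperplane separating $\bar x$ from $\operatorname{int}L$ supports $Q$ at $\bar x$, so $L$ lies in that halfspace.

At $\bar x=(\mathbf 1,\frac12(\mathbf 1+\zeta))$ we have $\lambda=N$ and $p=\zeta$, and by Lemma 2(c) the halfspace is $b^\zeta\cdot p\le\lambda$. At $\bar x=(\mathbf 1-\mathbf e_i,\mathbf 1)$ we have $\lambda=2N$ and $p=0$, and the halfspace is $w_i\ge0$. These are all the inequalities defining $B$. Therefore

$$\text{every lattice-free set containing }Q\text{ is contained in }B.\tag{5}$$

By Zambelli's theorem, some minimal valid function $\psi$ generates the facet. Any such $\psi$ is finite, since the columns positively span $\mathbb R^q$. The maximal set $B_\psi$ contains $Q$, so $B_\psi=B$ by (5). This proves (i).

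For (ii), take $(\lambda,p)$ from Lemma 2(d), and define $\Phi$ by

$$f+\Phi(c,\beta)=\Big(\frac{24-\lambda/N}{23}\,\mathbf 1,\ \frac{p+(\lambda/N)\mathbf 1}2\Big).$$

This point has $w\ge0$, so it lies in $B$ exactly when $h(p)\le\lambda$, that is, when $\beta\ge\operatorname{st}(c)$.

For (iii) we use the argument of Cook, Kannan and Schrijver [11]; see also Del Pia and Weismantel [12]. Suppose that no $L_i$ contains $Q$. We show by induction on $i$ that every $x\in\operatorname{int}Q$ extends to a point $(x,s)\in P_i$ with $\sum_js_j<1$.

It suffices to find one such point $\bar x\in\operatorname{int}Q$. Indeed, $P_i$ contains the points $(x^j,\mathbf e_j)$, and every $x\in\operatorname{int}Q$ is a convex combination of $\bar x,x^1,\dots,x^k$ with positive weight on $\bar x$. For $i=0$ take $\bar x=f$. For $i\ge1$ take any $\bar x\in(\operatorname{int}Q)\setminus L_i$.

Thus in every derivation of the facet some $L_i$ contains $Q$. If $L_i$ is maximal, it equals $B$ by (5). $\square$

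Theorem 1 leaves open whether a tractable minimal function comes close to the facet. To exclude this, we make the hard polytope a section of a wide cone with apex $f$. This is the degenerate position treated in [20]. Wide cones were used for inapproximability in [4] and [3]. The additional difficulty here is to control the facets of a maximal set that pass through integral points far from the apex, which we do by a parity argument.

**Theorem 2** *Given a graph $G$ and an integer $M\ge2$, one can compute, in time polynomial in $N$ and $\log M$, an affine map $\Phi$ and an instance of (1) with $q=N+1$ and $k\le4q$ such that the following hold. The inequality $\sum_js_j\ge1$ defines a facet of $R_f(r^1,\dots,r^k)$. Every minimal valid function $\psi$ with $\psi(r^j)\le M$ for all $j$ satisfies*

$$\psi(\Phi(c,\beta))\le1\ \text{ if }\beta\ge\operatorname{st}(c)+\tfrac1M,\qquad\psi(\Phi(c,\beta))>M\ \text{ if }\beta\le\operatorname{st}(c)-\tfrac1M,$$

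*for all $(c,\beta)\in X$ (all rational ones, if $\psi$ is degenerate).*

*Proof.* Put

$$T=8NM+1,\quad H=N+T,\quad\mu=\frac1{8H},\quad\varepsilon=\frac{\mu}{8NM^3},\quad\eta=\frac\varepsilon{2N},\quad\delta=\frac MH\le\frac1{8N}.$$

Let $f=(-N/T,\frac12\mathbf 1)$. We describe a direction $(r_0,r')\in\mathbb R\times\mathbb R^N$ by the coordinates $r=(\lambda,p)=(Tr_0,2r')$, and take norms and inner products in these coordinates. Then $\mathbb Z^q-f$ becomes

$$S=(N+T\mathbb Z)\times(2\mathbb Z+1)^N.$$

The columns are $H\,(1,(1-\eta)g)$ for $g\in\Gamma$.

If $\sum_jr^js_j=(\lambda,p)\in S$ with $s\ge0$, then $N\le h(p)\le(1-\eta)\lambda$. So $\lambda>N$, and hence $H\sum_js_j=\lambda\ge H$. Thus $\sum_js_j\ge1$ is valid. Each point $(H,\zeta)\in S$ with $\zeta\in\{\pm1\}^N$ is a strictly positive convex combination of the columns, because $h_0(\zeta)=N<(1-\eta)H$. These points affinely span the hyperplane $\lambda=H$. So the tight feasible vectors $s$ affinely span $\{s:\sum_j s_j=1\}$, and the inequality defines a facet.

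Assume first that $\psi$ is finite, and let $A$ be as in (2). By sublinearity,

$$\psi(\lambda,p)\le\delta\lambda\qquad\text{whenever }h_0(p)\le(1-\eta)\lambda.\tag{6}$$

We claim that if $a=(a_0,a')\in A$ and $\zeta\in\{\pm1\}^N$ satisfy $a\cdot(N,\zeta)\ge1$, then there is $\omega\ge1/\varepsilon$ with

$$\big|a\cdot r-\omega\,(b^\zeta\cdot p-\lambda)\big|\le\varepsilon\omega\|r\|_1\qquad\text{for all }r=(\lambda,p).\tag{7}$$

Let $\omega=(\delta-a_0)/(1-\eta)$. By (6), $a'\cdot p\le\omega h_0(p)$ for all $p$. Therefore

$$N\omega\ \ge\ a'\cdot\zeta\ \ge\ 1-Na_0\ \ge\ (1-\eta)N\omega+\tfrac78 .$$

So $\eta N\omega\ge7/8$, which gives $\omega\ge1/\varepsilon$ and $\eta\omega\ge\delta$. Hence $a_0+\omega=\delta+\eta\omega$ lies in $[0,\varepsilon\omega]$. For $\|p\|_1=1/2$, Lemma 2(c) gives

$$a'\cdot p\le\omega h_0(\zeta+p)-a'\cdot\zeta\le\omega\, b^\zeta\cdot p+\eta N\omega .$$

Applying this to $p$ and $-p$, and scaling, we obtain $|a'\cdot p-\omega\, b^\zeta\cdot p|\le\varepsilon\omega\|p\|_1$ for all $p$. This proves (7).

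Since $\psi\ge1$ on $S$, every $\zeta$ has such an $a$. Choosing $\zeta$ with $b^\zeta\cdot p=h(p)$, and using $\psi\ge0$ and $\omega\geq 1/\varepsilon$, we get

$$h(p)-\lambda\le\varepsilon\big(\psi(r)+\|r\|_1\big)\qquad\text{for all }r=(\lambda,p).\tag{8}$$

We now use minimality to show that

$$\psi(r)\le2M\|r\|_1\qquad\text{whenever }h(p)-\lambda\le-\varepsilon\|r\|_1.\tag{9}$$

Fix $a\in A$, and choose $z=(\lambda',p')\in S$ with $a\cdot z=\psi(z)=1$.

Suppose that $\lambda'>H$. Then $\lambda'\ge N+2T$, so $\theta=(H-2N)/\lambda'$ lies in $(0,\frac12)$. Choose $p''\in[-1,1]^N$ so that $\theta p'+p''$ has odd entries. The point $\theta z+(2N,p'')$ belongs to $S$. By Lemma 2(a) and (6), the value of $\psi$ there is at most $\theta+2N\delta<1$, a contradiction. Hence $\lambda'\le H$.

Applying (8) to $z$, and using Lemma 2(a), $\varepsilon\le\mu$ and $|\lambda'|\ge1$, we find

$$(1-2\mu)\|p'\|_1\le\lambda'+2\mu|\lambda'|.$$

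So $\lambda'>0$, which leaves $\lambda'\in\{N,H\}$. Moreover $\|p'\|_1\le(1+5\mu)\lambda'<\lambda'+1$.

If $\lambda'=N$, then $p'\in\{\pm1\}^N$. By (7), $a\cdot r\le\omega(h(p)-\lambda+\varepsilon\|r\|_1)\le0$ for every $r$ as in (9).

If $\lambda'=H$, then $\|p'\|_1\le H-1$, because $\|p'\|_1$ has the parity of $N$ and $H$ does not. For any $r=(\lambda,p)$ with $\|r\|_1=1/2$, it follows that

$$h_0(p'+p)\le(1+\mu)\big(H-\tfrac12-|\lambda|\big)\le H-|\lambda|-\tfrac38\le(1-\eta)(H+\lambda).$$

By (6), $1+a\cdot r\le\psi(z+r)\le\delta(H+\frac12)\le M+1$. Thus $a\cdot r\le2M\|r\|_1$ for all $r$. This proves (9).

Let $r=(\lambda,p)$ be given by Lemma 2(d), so that $\|r\|_1\le2N$. Since $\mu/M=8NM^2\varepsilon$, inequalities (9) and (8) give

$$\psi(r)\le4NM\ \text{ if }\beta\ge\operatorname{st}(c)+\tfrac1M,\qquad\psi(r)\ge8NM^2-2N\ \text{ if }\beta\le\operatorname{st}(c)-\tfrac1M.\tag{10}$$

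So $\Phi(c,\beta)=r/(4NM)$ has the required property.

Finally, let $\psi$ be degenerate. Extend $r^1,\dots,r^k$ to an enumeration of the rational vectors at which $\psi$ is finite. For $n\ge k$, choose rationals $\alpha_j\in[\psi(r^j),\psi(r^j)+1/n]$ for $j\le n$, with $\alpha_j\le M$ for $j\le k$. The inequality $\alpha\cdot s\ge1$ is valid for $R_f(r^1,\dots,r^n)$, so it is dominated by a minimal one. By Zambelli's theorem there is a finite minimal valid function $\psi_n$ with $\psi_n(r^j)\le\alpha_j$ for $j\le n$. The function $\limsup_n\psi_n$ is valid and lies below $\psi$, so it equals $\psi$. Each $\psi_n$ satisfies (10), and hence so does $\psi$. $\square$

**Corollary 1** *There is a constant $\kappa>0$ with the following property. Let $\mathcal F$ be either the family of maximal lattice-free sets $L\subseteq\mathbb R^q$ with $\operatorname{xc}(L)\le2^{\kappa q/\log q}$, or the family of those with $\operatorname{xc}_{\rm psd}(L)\le2^{q^\kappa}$.*

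*(a) For infinitely many $q$, some instance of (1) with $k\le4q$ has a facet with no finite derivation from sets in $\mathcal F$.*

*(b) For infinitely many $q$ and every $\theta>0$, there is an instance of (1) with $k\le4q$ for which $\sum_js_j\ge1$ is valid, while some $s\ge0$ with $\sum_js_j\le\theta$ satisfies the cuts generated by all sets in $\mathcal F$ with $f$ in the interior.*

*Proof.* Göös, Jain and Watson [14] give bounded-degree graphs on $n$ nodes with $\operatorname{xc}(\operatorname{STAB}(G))\ge2^{\Omega(n/\log n)}$. For these, $N=O(n)$. Lee, Raghavendra and Steurer [17] give simple graphs on $n$ nodes with $\operatorname{xc}_{\rm psd}(\operatorname{STAB}(G))\ge2^{n^{\Omega(1)}}$. For these, $N\le n^2$.

Part (a) follows from Theorem 1 and Lemma 1, applied with $C=B_\psi-f$. For (b), apply Theorem 2 with $M\ge\max\{2,M_0,4q/\theta\}$. By Lemma 1, every cut generated by a set in $\mathcal F$ has a coefficient larger than $M$. All its coefficients are nonnegative, so $s=\frac1M\mathbf 1$ satisfies it. $\square$

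Every maximal lattice-free set has $\operatorname{xc}(L)\le2^q$, so the exponent for linear formulations is optimal up to a factor $O(\log q)$. In both parts of the corollary, the function (3) gives the missing inequality with a single cut, from a formulation of size $O(q)$.

The two theorems also limit arbitrary evaluation procedures. Let $G_n$ have a node for each pair consisting of a three-literal clause on $n$ variables and one of its literals. Two nodes are adjacent if they share the clause or have complementary literals. Given a formula with $m$ distinct clauses, let $c$ be the indicator vector of the nodes of those clauses. Then $\operatorname{st}(c)=m$ if the formula is satisfiable, and $\operatorname{st}(c)\le m-1$ otherwise.

One evaluation of $\psi$ at $\Phi(c,m-\frac12)$ therefore decides satisfiability. In Theorem 2 any value between $\psi$ and $M\psi$ suffices, and $\log M$ may be any polynomial in $n$. The function does not depend on the formula. So, unless NP $\subseteq$ P/poly, these minimal functions have no polynomial-size circuits, however much time is spent choosing them.

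The unbounded factor in Theorem 2 requires sets that are close to degenerate. Suppose that $\psi$ is finite, sublinear and valid, that $B_\psi$ is bounded, and that $\psi(-r)\le D\psi(r)$ for all $r$. John's theorem gives a Euclidean norm with $\psi(r)\le|r|\le\sqrt q\,D\,\psi(r)$. In this norm $f$ is at distance at least $1$ from $\mathbb Z^q$. By a theorem of Håstad [15], some split then contains a ball of radius $\Omega(q^{-2})$ around $f$. The minimal function of that split is at most $O(Dq^{5/2})\psi$.

We now drop minimality, and keep only the bound on the number of linear pieces.

**Theorem 3** *There is a constant $\gamma>0$ with the following property. For each graph $G$, let $\psi_G$ be a valid function that generates the facet constructed in Theorem 1 and is a maximum of at most $2^{(1+\gamma)q}$ linear functions. If $\psi_G(r)$ can be computed from $G$ and $r$ in polynomial time, then NP = RP.*

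*Proof.* Let $\operatorname{mc}(G_0)$ be the size of a maximum cut of a graph $G_0$ with $m$ edges. By [16], and since $\operatorname{mc}(G_0)\geq m/2$, there is a rational $0<\varepsilon<1/4$ such that it is NP-hard to approximate $\operatorname{mc}(G_0)$ with additive error $4\varepsilon m$. We may assume that $m\ge23$ and $|V|\le2m$.

Fix an integer $n$ with $n^{2\varepsilon}\ge128$, and let $\gamma=1/(2n+3)$. Obtain $G$ by replacing each edge of $G_0$ with $n$ parallel copies. Then $q\le(2n+3)m$, so $\psi_G$ has at most $2^{(2n+4)m}$ pieces.

In the notation of Theorem 1, the lattice-free set $B_{\psi_G}$ contains $Q$, and by (5) it lies in $B$. Hence $F(p)=N\psi_G(0,p/2)$ satisfies $h\le F\le h_0$, where $\mu=1/2$.

Choose a random $p=(0,u,v)$, with all choices uniform and independent, as follows. For each edge of $G_0$ select one copy $e$, and put $(u_e,v_e)=(1,0)$. For each other copy draw signs $\sigma_e,\rho_e$, and put $(u_e,v_e)=\Lambda(\sigma_e,\rho_e)$, where $\Lambda=m/\varepsilon$. By (4),

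$$h(p)=2\Lambda(n-1)m+m+\tfrac12\operatorname{mc}(G_0).$$

We show that $F(p)\le h(p)+2\varepsilon m$ with probability at least $1-2^{-m}$. This gives NP $\subseteq$ BPP, and hence NP = RP.

Fix a linear piece $a=(\tau,\bar u,\bar v)$ of $F$. It satisfies $a\cdot g\le1$ for all $g\in\Gamma$. In particular $\tau\in[-1,1]^V$, so $t_e=d^e\cdot\tau$ has absolute value at most $1/2$. For an edge $e$ and signs $\sigma,\rho$, put $\Delta_e=2-\sigma\bar u_e-\rho\bar v_e$. The inequalities $a\cdot g^\pm_{e\sigma\rho}\le1$ read

$$\sigma\bar u_e\le1+\sigma\rho t_e+\Delta_e,\qquad\rho\bar v_e\le1-\sigma\rho t_e+\Delta_e .$$

Adding them gives $\Delta_e\ge0$. If $\Delta_e\le\varepsilon$, then $\sigma\bar u_e$ and $\rho\bar v_e$ are both at least $\frac12-2\varepsilon>0$. In that case the signs $\sigma,\rho$ are determined by $a$, and $\bar u_e\le1+|t_e|+\varepsilon$. Call $e$ *exceptional* if $\Delta_e>\varepsilon$ for all four pairs of signs. For such an edge we still have $\bar u_e\le3/2$, by Lemma 2(a).

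The sum of $|t_e|$ over the selected edges is convex in $\tau$, so it is at most $\frac12\operatorname{mc}(G_0)$. If $\ell$ of the selected edges are exceptional, then

$$a\cdot p-h(p)\le\varepsilon m+\frac\ell2-\Lambda\sum_{e\text{ not selected}}\Delta_e,$$

where $\Delta_e$ is taken at the signs drawn.

Suppose that the left-hand side exceeds $2\varepsilon m$. Then $\ell>2\varepsilon m$, and $\Delta_e\le\varepsilon$ for every edge that is not selected. So there are more than $2\varepsilon m$ exceptional edges, all of them are selected, and every unselected edge drew the one pair of signs determined by $a$. This has probability at most $n^{-2\varepsilon m}4^{-(n-1)m}$. Summing over all pieces of $F$ gives at most $2^{6m}n^{-2\varepsilon m}\le2^{-m}$. $\square$
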